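# Point-based planning in the plane: A polynomial-time guarantee for navigation POMDPs with random sensor maps

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves that point-based value iteration, run on a suitable belief set, is a fully polynomial approximation scheme for a broad family of navigation POMDPs. The robot makes bounded steps on a line, or in the plane with an unbiased noisy odometer, and has a fixed number of actions and observations. Its sensor cycles through at least $C\log N$ known maps, where $N$ is the number of states. The map entries are drawn independently, with bounded likelihood ratios and a fixed but arbitrarily small contrast. With high probability over the maps, planning takes time polynomial in $N$, the effective horizon and the inverse accuracy. The constant $C$ and the degree depend on the fixed parameters. In three dimensions the problem is NP-hard under randomized reductions, even with a noiseless binary sensor. For lattice motion with a symmetric, strictly positive sensor, we locate the boundary exactly: it is the weak disorder transition of a directed polymer.

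## 1 Introduction

Point-based value iteration (PBVI) [Pineau *et al.*, 2003] made it practical to plan in partially observable Markov decision processes (POMDPs) with hundreds of states. Its authors distinguished two obstacles to planning: the dimension of the belief space, and the exponential number of histories. They argued that in many real problems the first is harmless once the second is under control.

Theory has not accounted for this. The PBVI error bound requires a dense sample of the reachable beliefs, and later analyses assume that a small sample of this kind exists [Hsu *et al.*, 2007]. The main structural conditions known to make planning easy require low rank, rapid mixing, or a number of observations proportional to the number of states. A robot that moves locally through a large building and reads a few bits per step typically meets none of them.

This paper shows that such a robot can still plan efficiently, and that the reason is the low dimension of *physical* space. We use a semi-random model, in the spirit of smoothed analysis [Spielman and Teng, 2004]. An adversary picks the floor plan and the motion model. The maps that say what the sensor tends to read in each state are then drawn at random and given to the planner. The sensor uses logarithmically many such maps in rotation, as when polling several radio channels. The adversary may pick the rewards and the initial belief after seeing the maps.

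There are three main results.

- **One and two dimensions are tractable** (Theorem 2). Fix the numbers of actions and observations, the step size, the number of states per cell and the sensor parameters. In the plane, assume an unbiased odometer. Then with high probability a polynomial number of belief points yields an $\epsilon$-optimal policy in polynomial time. The sensor may be a single, almost uninformative bit.
- **Three dimensions are hard** (Corollary 1). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the analogous statement fails in three dimensions, even if the bit is read without error.
- **On lattices the boundary is exact** (Theorem 3). Take simple-random-walk motion noise and a symmetric, strictly positive sensor, in any dimension. Planning is tractable if an associated directed polymer is in strong disorder, and hard otherwise.

The proof does not show that the belief filter forgets its past. That would be delicate, because a policy that knows the maps can steer toward places that look alike. We show instead that the filter contracts $K$-dimensional *volumes*, for a constant $K$, under all policies at once. After a logarithmic number of steps, the belief then lies close to one of polynomially many subspaces of constant dimension.

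These are complexity results. The degree of the polynomial is very large for weak sensors, and we report no experiments.

## 2 An overview of the model

We consider POMDPs with states $S$, actions $A$, observations $O$, initial belief $b_0$ and discount $\gamma<1$. The parameters may depend on a known clock, through the *phase* $t \bmod p$. We write $n=|S|$ and $J=|A||O|\ge2$. Counting the clock, there are $N=pn\ge2$ states.

An observation is a pair $o=(y,z)$. Action $a$ in state $s$ earns $R_t(s,a)\in[-1,1]$. With probability $T_t(s,a,s',y)$ it leads to state $s'$ and reading $y$, which comes from the odometer and any other ordinary sensors. These probabilities may sum to less than one. The remainder is the probability that the episode ends, for instance at a goal or in a collision. The *map reading* $z$ then has probability $\Omega_t(z,s')$.

Beliefs are row vectors, and their unnormalized update is multiplication by

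$$M_t^{a,o}(s,s')=T_t(s,a,s',y)\,\Omega_t(z,s'). \qquad (1)$$

For a history $h=(a_1,o_1,\ldots,a_L,o_L)$ that starts in phase $t$, let $M_{t,h}=M_t^{a_1,o_1}\cdots M_{t+L-1}^{a_L,o_L}$. A *plan* $\pi$ of depth $L$ is a deterministic $L$-step policy. We write $h\in\pi$ for the $|O|^L$ histories consistent with it. For every belief $b$ we have $\sum_{h\in\pi}\|bM_{t,h}\|_1\le1$. A policy is $\epsilon$-optimal if its value at $b_0$ is at least $V^*(b_0)-\epsilon$.

**Random maps.** The distributions $\Omega_t(\cdot,s)$ are drawn once, before planning, and are part of the input. The symbols $\Pr$ and $\mathbb E$ refer to this draw, and $\bar\Omega=\mathbb E\,\Omega$. We assume:

- **(S1)** Over any $q$ consecutive times $t$ and all states $s$, the distributions $\Omega_t(\cdot,s)$ are mutually independent.
- **(S2)** Whenever $\bar\Omega_t(z,s)>0$, the ratio $w=\Omega_t(z,s)/\bar\Omega_t(z,s)$ satisfies $w\le\Lambda$ and $\operatorname{Var}w\ge\theta>0$.

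We call $\theta$ the contrast. As an example, give each state $q$ independent fair bits, and let the sensor report them in rotation, each correctly with probability $0.51$.

**Geometry.** Each state has a position $x(s)\in\mathbb Z^d$, and at most $\kappa$ states share a position. The robot has an estimate $u_t(a,y)\in\mathbb R^d$ of its displacement. For some $\rho\ge1$, with $\|\cdot\|$ the Euclidean norm, we use two conditions:

- **(G1)** $\|x(s')-x(s)-u_t(a,y)\|\le\rho$ whenever $T_t(s,a,s',y)>0$.
- **(G2)** For all $t,s,a$,
$$\Big\|\sum_{s',y}T_t(s,a,s',y)\big(x(s')-x(s)-u_t(a,y)\big)\Big\|\le\rho\Big(1-\sum_{s',y}T_t(s,a,s',y)\Big).$$

Any motion with bounded steps satisfies (G1) with $u=0$. Condition (G2) says that the odometer is unbiased, with an allowance for steps that may end the episode. It permits walls, slippage and noise that varies from place to place. Dead reckoning may still accumulate unbounded error.

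## 3 Point-based value iteration under volume contraction

This section applies to any POMDP and involves no randomness. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of a matrix $M$, padded with zeros, and define

$$\operatorname{vol}_K(M)=(\sigma_1\cdots\sigma_K)^{1/K}.$$

Clearly $\sigma_K\le\operatorname{vol}_K(M)$. The product $\sigma_1\cdots\sigma_K$ is the operator norm of the matrix of $K\times K$ minors of $M$. By the Cauchy–Binet formula, $\operatorname{vol}_K$ is therefore submultiplicative.

Call a POMDP *$(K,L,\lambda)$-contracting*, where $\lambda>0$, if for every phase $t$ and every plan $\pi$ of depth $L$,

$$\sum_{h\in\pi}\operatorname{vol}_K(M_{t,h})\le e^{-\lambda L}. \qquad (2)$$

By submultiplicativity, (2) then holds with any multiple of $L$ in place of $L$. We may assume $K\le n+1$.

### 3.1 Point-based value backup

We use the backup of Pineau *et al.* [2003] unchanged. Each point of the belief set $B$ carries a phase. Start from $V_0^B=0$. At iteration $j$, each $b\in B$ keeps one $\alpha$-vector that is maximal at $b$ in the exact backup of the next phase's vectors. In each phase, $V_j^B$ is the maximum of the vectors kept. An iteration takes time polynomial in $|B|$, $n$ and $J$.

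Each vector is the value of a $j$-step plan, which can be executed by following the stored backup choices. Thus the gap $G_j=V_j^*-V_j^B$ to the optimal $j$-step value is nonnegative. We extend $G_j$ homogeneously to nonnegative vectors and omit its phase. Since all entries of $\alpha$-vectors are at most $1/(1-\gamma)$ in absolute value, $G_j$ is $2/(1-\gamma)$-Lipschitz in $L_1$.

The backup is exact on $B$. So, if $b$ is a nonnegative multiple of a point of $B$ with phase $t$, and $a$ is optimal for $V_j^*$ at $b$,

$$G_j(b)\le\gamma\sum_oG_{j-1}(bM_t^{a,o}). \qquad (3)$$

### 3.2 Belief point set selection

Given $\epsilon\in(0,1)$, put $\eta=\epsilon(1-\gamma)^2/16$. Let $\ell$ be the least multiple of $L$ with $\sqrt n\,e^{-\lambda\ell}\le\eta$.

For each phase $t$ and history $h$ of length $\ell$, let $E_{t,h}$ be the span of the top $K-1$ right singular vectors of $M_{t,h}$ *(Step 1)*.[1]

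In orthonormal coordinates on $E_{t,h}$, list the points whose coordinates are multiples of $\eta/\sqrt{nK}$ in $[-1,1]$. Replace each by a belief nearest to it in $L_1$. Call these beliefs *anchors* of phase $t+\ell$, and make $b_0$ an anchor of phase $0$ *(Step 2)*.

Let $B$ consist of the anchors and all beliefs reachable from an anchor in fewer than $\ell$ steps *(Step 3)*. Since $\ell\le L+\lambda^{-1}\log(\sqrt n/\eta)$,

$$|B|\le2pJ^{2\ell}\Big(\frac{3\sqrt{nK}}{\eta}\Big)^K\le pJ^{2L}\Big(\frac{2n}{\epsilon(1-\gamma)}\Big)^{O(K+\lambda^{-1}\log J)}. \qquad (4)$$

[1] We treat the singular value decomposition as a polynomial-time primitive. Exact arithmetic is not needed: an extra error of $\eta J^{-\ell}/\sqrt n$ in the distance to $E_{t,h}$ affects only the constant 16.

### 3.3 Error bounds

**Lemma 1** *Let $b$ be a belief, let $h$ have length $\ell$, and put $\mu=\|bM_{t,h}\|_1$. Some anchor $g$ of phase $t+\ell$ satisfies*
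$$\|bM_{t,h}-\mu g\|_1\le2\sqrt n\operatorname{vol}_K(M_{t,h})+2\eta\mu.$$

**Proof:** Assume $\mu>0$, and let $b'=bM_{t,h}/\mu$. Beliefs have Euclidean norm at most one. So the projection of $b'$ onto $E_{t,h}$ lies in the unit ball, and is within Euclidean distance $\sigma_K/\mu$ of $b'$. Some listed point is within $\eta/\sqrt n$ of the projection, and hence within $L_1$ distance $\sqrt n\,\sigma_K/\mu+\eta$ of $b'$. The anchor that replaced this point is no farther from it than $b'$ is. The triangle inequality finishes the proof. ∎

**Theorem 1** *In a $(K,L,\lambda)$-contracting POMDP, point-based value iteration on $B$ satisfies $G_j(b_0)\le\epsilon/2$ for all $j$. It returns an $\epsilon$-optimal policy in time polynomial in $J$ and the right side of (4).*

**Proof:** Let $\delta_j$ be the largest value of $G_j$ at an anchor. By Step 3, we can apply (3) up to $\ell$ times starting from an anchor. Hence $\delta_j=0$ for $j\le\ell$. For $j>\ell$ and an anchor $g$ of phase $t$, there is a plan $\pi$ of depth $\ell$ such that, with $\mu_h=\|gM_{t,h}\|_1$,

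$$\begin{aligned}
G_j(g)&\le\gamma^\ell\sum_{h\in\pi}G_{j-\ell}(gM_{t,h})&&\text{Eqn 3}\\
&\le\gamma\sum_{h\in\pi}\Big[\mu_h\delta_{j-\ell}+\tfrac{4}{1-\gamma}\big(\sqrt n\operatorname{vol}_K(M_{t,h})+\eta\mu_h\big)\Big]&&\text{Lemma 1}\\
&\le\gamma\delta_{j-\ell}+\tfrac{8\eta}{1-\gamma}&&\text{Eqn 2, choice of }\ell.
\end{aligned}$$

Therefore $\delta_j\le8\eta/(1-\gamma)^2=\epsilon/2$. Stop at the first $j$ with $\gamma^j/(1-\gamma)\le\epsilon/4$. Truncation after $j$ steps changes the value of any policy by at most $\epsilon/4$. So the plan computed for $b_0$, followed by arbitrary actions, is $\epsilon$-optimal. ∎

## 4 Random maps in one and two dimensions

Fix a starting phase $t$, and let $Z_s(h)=\sum_{s'}M_{t,h}(s,s')$ be the likelihood of history $h$ from state $s$. It is a random variable, through the maps. We will establish the following property, for constants $C_0\ge1$ and $c>0$:

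$$\sum_{h\in\pi}\Big(\mathbb E\sqrt{Z_s(h)}\Big)^2\le C_0e^{-cL}\quad\text{for all }t,s\text{ and all plans }\pi\text{ of depth }L\le q. \qquad (5)$$

Informally, readings that were not generated from the actual maps fit them exponentially badly. Section 4.1 shows that (5) implies volume contraction. Section 4.2 derives (5) from the geometry.

For fixed $t$ and $h$, a *site* is a pair $v=(i,s)$ with $1\le i\le L$. Its weight is

$$w_v=\Omega_{t+i-1}(z_i,s)/\bar\Omega_{t+i-1}(z_i,s),$$

or $1$ if the denominator vanishes. When $L\le q$, these weights are independent with mean one. For a path $\psi=(s_1,\ldots,s_L)$ from $s$, let $\bar P(\psi,h)$ be the product of the factors $T\bar\Omega$ along it. Then

$$Z_s(h)=\sum_\psi\bar P(\psi,h)\prod_{i=1}^Lw_{(i,s_i)}. \qquad (6)$$

### 4.1 From likelihoods to volumes

A large $K$-dimensional volume requires $K$ *disjoint* paths that all explain the same readings. Disjoint paths use different map entries, so the chance of this falls exponentially in $K$.

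**Lemma 2** *Under (S1), for every $t$, $K$ and history $h$ of length at most $q$,*
$$\mathbb E\big[\operatorname{vol}_K(M_{t,h})^{K/2}\big]\le\Big(\sum_s\mathbb E\sqrt{Z_s(h)}\Big)^K.$$

**Proof:** For a set $X$ of $K$ states, consider $K$-tuples of paths, one from each state of $X$, no two of which share a site. Give each path its weight in (6), and each tuple the product of its path weights. Let $\Delta_X$ be the total weight of these tuples.

An operator norm is at most the sum of the absolute values of the entries. Thus $\operatorname{vol}_K(M_{t,h})^K$ is at most the sum of the absolute values of the $K\times K$ minors. Expand each minor by Cauchy–Binet over the factors of $M_{t,h}$, and bound each one-step minor by the corresponding permanent. This gives

$$\operatorname{vol}_K(M_{t,h})^K\le\sum_X\Delta_X. \qquad (7)$$

Now fix $X$ and a site $v$. At most one path of a tuple visits $v$, so

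$$\Delta_X=c_0+(c_1+\cdots+c_K)\,w_v.$$

Here $c_k$ collects the tuples whose $k$-th path visits $v$, and $c_0$ collects those that avoid it. These coefficients are nonnegative and independent of $w_v$. Give the $k$-th path its own independent copy $w_v^{(k)}$ of the weight. The new total, $c_0+\sum_kc_kw_v^{(k)}$, is a convex combination of the variables $c_0+(c_1+\cdots+c_K)w_v^{(k)}$. Given the coefficients, each of these has the law of the old total. By concavity, the expected square root does not decrease.

Repeat this at every site. The same argument applies each time, and at the end each of the $K$ paths has its own independent weights. Dropping the disjointness requirement increases the total to a product of independent copies of $Z_s(h)$, $s\in X$. Hence

$$\mathbb E\sqrt{\Delta_X}\le\prod_{s\in X}\mathbb E\sqrt{Z_s(h)}.$$

Take square roots in (7), use subadditivity of the square root, and sum over $X$. ∎

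A constant $K$ is now enough to pay for a union bound over all histories.

**Lemma 3** *Assume (S1) and (5). Let*
$$K=\Big\lceil\frac{4(1+\log J)}{c}\Big\rceil,\qquad L=\Big\lceil\max\Big\{2\log N,\ \frac4c\log(C_0n^2)\Big\}\Big\rceil.$$
*If $q\ge L$, the POMDP is $(K,L,c/4)$-contracting with probability at least $1-1/N$.*

**Proof:** Put $\Phi_{t,h}=n\sum_s(\mathbb E\sqrt{Z_s(h)})^2$. By Lemma 2 and Cauchy–Schwarz, $\mathbb E[\operatorname{vol}_K(M_{t,h})^{K/2}]\le\Phi_{t,h}^{K/2}$. Markov's inequality gives

$$\Pr\big(\operatorname{vol}_K(M_{t,h})>e^{cL/2}\Phi_{t,h}\big)\le e^{-cLK/4}\le e^{-L}J^{-L}.$$

There are $pJ^L$ pairs $(t,h)$, so the probability that any of these events occurs is at most $pe^{-L}\le1/N$. If none occurs, every plan satisfies

$$\sum_{h\in\pi}\operatorname{vol}_K(M_{t,h})\le e^{cL/2}\,n^2C_0e^{-cL}\le e^{-cL/4}.$$

This includes plans chosen with knowledge of the maps. ∎

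### 4.2 Detecting the robot's trail

To prove (5), we build a test for whether the readings came from the actual maps. The quadratic statistic and the coarse-graining are adapted from Lacoin's [2010] analysis of directed polymers. The version here must also handle feedback control and inhomogeneous motion.

**Lemma 4** *Assume (S1), (S2) and (G1), and either $d=1$, or $d=2$ and (G2). Then (5) holds with $C_0=8e$ and a constant $c>0$ depending only on $\kappa,\rho,\Lambda,\theta$.*

**Proof:** Fix $t$, a starting state $s_0$, and a plan $\pi$ of depth $L\le q$. Let $m$ be a constant chosen below, and let $k=\lfloor L/m\rfloor$. We show that the sum in (5) is at most $8e^{-k}$, which gives $c=1/m$. The sum is at most one by Jensen's inequality, so assume $k\ge1$.

*Step 1: reduction to a test.* Given $h$ and a path $\psi$, let $\Pr_\psi$ be the law of the maps with density $\prod_iw_{(i,s_i)}$. The site weights remain independent under $\Pr_\psi$, and only those on $\psi$ change their law. For any event $F_h$, with $Z=Z_{s_0}(h)$, Cauchy–Schwarz gives

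$$\mathbb E\sqrt Z\le\sqrt{\Pr(F_h)\,\mathbb EZ}+\sqrt{\mathbb E[Z\,\mathbf 1_{F_h^c}]}.$$

By (6), it follows that

$$\sum_{h\in\pi}\big(\mathbb E\sqrt Z\big)^2\le2\sum_{h\in\pi}\sum_\psi\bar P(\psi,h)\big[\Pr(F_h)+\Pr\nolimits_\psi(F_h^c)\big]. \qquad (8)$$

Consider running $\pi$ from $s_0$ in the *mean POMDP*, whose sensor is $\bar\Omega$. The numbers $\bar P(\psi,h)$ are the probabilities of its runs that last $L$ steps. We write $\bar E$ for expectation in this process.

*Step 2: most runs are well behaved.* Define the odometry error of a site by

$$e_i(s)=x(s)-x(s_0)-\sum_{j\le i}u_{t+j-1}(a_j,y_j),$$

and let $Y_i=e_i(s_i)$ along a run of the mean POMDP. If $d=1$, freeze $Y$ when the episode ends. If $d=2$, give $Y$ one last increment when the episode ends, chosen to make the conditional mean of that step zero, and then freeze it. By (G2), this increment has norm at most $\rho$.

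Thus all increments of $Y$ have norm at most $\rho$, and for $d=2$ the process is a martingale. Conditionally on the past at time $i$,

$$\bar E\max_{j\le\tau}\|Y_{i+j}-Y_i\|^2\le4\rho^2\tau^{2/d},\qquad\bar E\exp\frac{\|Y_{i+\tau}-Y_i\|_1}{\rho\tau^{1/d}}\le e^3. \qquad (9)$$

For $d=1$ both bounds are immediate. For $d=2$ the first is Doob's inequality. For the second, the $L_1$ norm is the maximum of four signed sums of the coordinates, and the Azuma–Hoeffding bound gives each an exponential moment of at most $e$.

Put $r_\tau=200\rho\tau^{1/d}$. For $0\le j<k$, *block $j$* consists of the times $jm+1,\ldots,jm+m$. Give a pair of times $i<i'$ in a block the weight $1/(i'-i)$. The total weight in a block is $D=m(H_m-1)$, where $H_m=\sum_{\tau\le m}1/\tau$. Call block $j$ *regular* if

- $\|Y_i-Y_{jm}\|\le r_m$ throughout the block, and
- the pairs with $\|Y_{i'}-Y_i\|\le r_{i'-i}$ have total weight at least $D/2$.

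By (9) and Markov's inequality, these conditions fail with probability at most $10^{-4}$ and $2\cdot10^{-4}$, given the past at time $jm$. So more than $k/4$ blocks are irregular with probability at most $2^k(3\cdot10^{-4})^{k/4}\le e^{-k}$.

An *itinerary* is a sequence $\chi_0=0,\chi_1,\ldots,\chi_{k-1}$ in $r_m\mathbb Z^d$. It is *short* if $\sum_j\|\chi_{j+1}-\chi_j\|_1\le6kr_m$. The number of short itineraries is at most

$$e^{6k}\Big(\sum_{i\in\mathbb Z}e^{-|i|}\Big)^{2k}\le e^{8k}.$$

The itinerary of a run takes $\chi_j$ nearest to $Y_{jm}$. It satisfies

$$\|\chi_{j+1}-\chi_j\|_1\le\|Y_{(j+1)m}-Y_{jm}\|_1+2r_m.$$

By (9), it fails to be short with probability at most $e^{5k}e^{-6k}=e^{-k}$.

Call a run *good* if its itinerary is short and at most $k/4$ of its blocks are irregular. A run fails to be good with probability at most $2e^{-k}$.

*Step 3: a test for one block.* Fix $h$. At each time $i$, the number of states with $e_i(s)$ within $r_\tau$ of a given point is at most

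$$\kappa(3r_\tau)^d=C_1\tau,\qquad C_1=\kappa(600\rho)^d. \qquad (10)$$

This linear growth is where the dimension matters.

For a block $j$ and a point $\chi$, let $U$ be the set of sites $(i,s)$ in the block with $\|e_i(s)-\chi\|\le2r_m$. The same count gives $|U|\le4C_1m^2$. For sites $v=(i,s)$ and $v'=(i',s')$ of $U$ with $\tau=|i-i'|\ge1$, set

$$f(v,v')=\tfrac1\tau\,\mathbf 1\{\|e_i(s)-e_{i'}(s')\|\le r_\tau\},$$

and set $f=0$ when $i=i'$. By (10), for each $v$,

$$\sum_{v'}f(v,v')\le2C_1m,\qquad\sum_{v'}f(v,v')^2\le2C_1H_m. \qquad (11)$$

Let $\xi_v=(w_v-1)/\operatorname{Var}w_v$, with $\xi_v=0$ at sites where $\bar\Omega$ vanishes. Our statistic is a sum over unordered pairs:

$$X_{j,\chi}=\sum_{\{v,v'\}\subseteq U}f(v,v')\,\xi_v\xi_{v'}.$$

Take a path $\psi$ with $\bar P(\psi,h)>0$. Under $\Pr$, every $\xi_v$ has mean zero. Under $\Pr_\psi$, it has mean one if $v$ is on $\psi$ and mean zero otherwise. Under both laws, its variance is at most $\zeta=\max\{1,\Lambda/\theta\}$.

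Under $\Pr$, then, $X_{j,\chi}$ has mean zero and variance at most $4C_1^2\zeta^2m^2H_m$, by (11). Under $\Pr_\psi$, write $\tilde\xi_v$ for the centered variables, so that

$$X_{j,\chi}=\sum_{\{v,v'\}\subseteq U\cap\psi}f(v,v')+\sum_{v\in U}\varphi_v\tilde\xi_v+\sum_{\{v,v'\}\subseteq U}f(v,v')\tilde\xi_v\tilde\xi_{v'},$$

where $\varphi_v=\sum_{v'\in U\cap\psi}f(v,v')$. The path has one site per time, so $\varphi_v\le2H_m$. Also $\sum_v\varphi_v\le2C_1m^2$ by (11). Hence $\sum_v\varphi_v^2\le4C_1m^2H_m$. The random terms are uncorrelated, so the variance is at most $8C_1^2\zeta^2m^2H_m$.

If block $j$ is regular for the run $(\psi,h)$ and $\chi=\chi_j$, all sites of $\psi$ in the block lie in $U$. The constant term is then at least $D/2$.

Say that $(j,\chi)$ *fires* if $X_{j,\chi}\ge D/4$. Since $H_m\to\infty$, we can choose $m\ge2$ with

$$\frac{128\,C_1^2\zeta^2H_m}{(H_m-1)^2}\le e^{-20}.$$

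By Chebyshev's inequality, any $(j,\chi)$ fires with probability at most $e^{-20}$ under $\Pr$. For a regular block, $(j,\chi_j)$ fails to fire with probability at most $e^{-20}$ under $\Pr_\psi$.

*Step 4: combining the blocks.* Let $F_h$ be the event that at least $k/2$ blocks fire along some short itinerary. Different blocks use disjoint sites, so they are independent under both laws. Therefore

$$\Pr(F_h)\le e^{8k}\,2^ke^{-10k}\le e^{-k}.$$

If $(\psi,h)$ is good and $F_h$ does not occur, at least $k/4$ regular blocks fail to fire along the run's own itinerary. Thus $\Pr_\psi(F_h^c)\le2^ke^{-5k}\le e^{-k}$. Runs that are not good have total probability at most $2e^{-k}$. So the right side of (8) is at most $2(e^{-k}+e^{-k}+2e^{-k})=8e^{-k}$. ∎

**Theorem 2** *Fix $|A|,|O|,\kappa,\rho,\Lambda,\theta$. There is a constant $C$ with the following property. Consider a POMDP satisfying (S1), (S2) and (G1), with $q\ge C\log N$, and with either $d=1$, or $d=2$ and (G2). With probability at least $1-1/N$ over the maps, simultaneously for all rewards in $[-1,1]$, all $b_0$, all $\gamma<1$ and all $\epsilon\in(0,1)$, point-based value iteration on the set $B$ of Section 3.2 returns an $\epsilon$-optimal policy. Both $|B|$ and the total running time are at most*
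$$\Big(\frac{N}{\epsilon(1-\gamma)}\Big)^{C}.$$

**Proof:** By Lemmas 4 and 3, with the stated probability the POMDP is $(K,L,\lambda)$-contracting, where $K$ and $\lambda$ are constants and $L=O(\log N)$. This event does not involve $R$, $b_0$, $\gamma$ or $\epsilon$. Since $J^{2L}=N^{O(1)}$, Theorem 1 and (4) give the bound. ∎

## 5 Higher dimensions and lower bounds

### 5.1 The exact boundary on lattices

Fix a dimension $d$ and a rational probability vector $\nu$ on $\mathbb Z_r$. In a *lattice POMDP*, $S$ is a box in $\mathbb Z^d$, and each action has an intended displacement $u(a)\in\mathbb Z^d$. The robot moves by $u(a)$ plus a uniformly random unit step, and the episode may end on any transition. Formally, there is no reading $y$, and

$$T_t(s,a,s')\le\tfrac1{2d}\,\mathbf 1\{\|s'-s-u(a)\|_1=1\}.$$

Each map gives each cell a uniform label in $\mathbb Z_r$, independently as in (S1). The sensor reports the label plus noise drawn from $\nu$. Conditions (G1) and (G2) hold with $\kappa=\rho=1$.

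Now attach independent weights $w_{i,x}$ to $\mathbb N\times\mathbb Z^d$, each distributed as $r\nu(z)$ for uniform $z$. Let $W_L(x)$ be the average of $\prod_{i=1}^Lw_{i,x_i}$ over simple random walks $x_1,\ldots,x_L$ started at $x$. This is the normalized partition function of a *directed polymer*. The sequence $W_L=W_L(0)$ is a nonnegative martingale with mean one [Bolthausen, 1989], so it has a limit $W_\infty$. The pair $(d,\nu)$ is in *weak disorder* if $\mathbb EW_\infty>0$, and in *strong disorder* otherwise.

We need two known facts. First, in weak disorder $W_L$ converges in mean. Indeed, splitting paths at time $L$ shows that the conditional expectation of $W_\infty$ given the first $L$ layers is $W_L\,\mathbb EW_\infty$, so $(W_L)$ is uniformly integrable.

Second, we use a theorem of Junk and Lacoin [2024, Theorem 2.1 and Eqn 3]. If $d\ge3$ and $\log w$ is bounded, then strong disorder implies

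$$\sup_{L\ge1}\tfrac1L\,\mathbb E\log W_L<0. \qquad (12)$$

Call a family of POMDPs with random maps *hard* if the following would imply $\mathrm{NP}\subseteq\mathrm{BPP}$: some polynomial-time algorithm estimates $V^*(b_0)$ to within $1/25$ on every member, with probability at least $3/4$ over the maps and its own coins. A policy can be evaluated by simulation, so this also rules out the conclusion of Theorem 2 on the instances below.

**Theorem 3** *Fix $d$ and $\nu$.*

*(a) If $(d,\nu)$ is in strong disorder and $\nu$ is strictly positive, the conclusion of Theorem 2 holds for lattice POMDPs with $q\ge C\log N$, where $C$ depends only on $d$, $\nu$ and $|A|$.*

*(b) If $(d,\nu)$ is in weak disorder, lattice POMDPs are hard, even with two actions, $q=N^{\Omega(1)}$ and $1/(1-\gamma)=O(N)$.*

**Proof:** (a) Strong disorder implies that $\nu$ is not uniform, so (S2) holds. For $d\le2$, apply Theorem 2.

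For $d\ge3$, fix $h$ and use coordinates that move with the intended displacements. Add independent labels outside the box. Then (6) bounds $Z_s(h)$ by $r^{-L}$ times a copy of $W_L$. So the sum in (5) is at most $(\mathbb E\sqrt{W_L})^2$.

By (12), $\mathbb E\log W_L\le-\beta L$ for some $\beta>0$. Changing the weights of one layer changes $\log W_L$ by at most $\omega=\log(\max\nu/\min\nu)$. The bounded differences inequality gives

$$\Pr(W_L>e^{-\beta L/2})\le e^{-\beta^2L/(2\omega^2)}.$$

Since $\mathbb EW_L=1$, Cauchy–Schwarz gives $\mathbb E\sqrt{W_L}\le e^{-\beta L/4}+e^{-\beta^2L/(4\omega^2)}$. This proves (5), and Lemma 3 and Theorem 1 apply.

(b) Choose $i_0$ so that $\mathbb E|W_L-W_{i_0}|\le10^{-3}$ for all $L\ge i_0$. The variables $W_{i_0}(x)$ are bounded with mean one, and are independent at distance more than $2i_0$. So a large enough cube $Q$, whose size depends only on $d$ and $\nu$, satisfies

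$$\mathbb E\Big|\frac1{|Q|}\sum_{x\in Q}W_L(x)-1\Big|\le2\cdot10^{-3}\quad\text{for all }L\ge i_0. \qquad (13)$$

It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which no assignment satisfies more than a fraction $0.88$ of the clauses [Håstad, 2001]. Take a formula with $m$ clauses and $k$ variables, padded so that $k>\max\{m,i_0\}$. Following the idea of Papadimitriou and Tsitsiklis [1987], we hide a random clause in the initial state.

Place copies $Q_1,\ldots,Q_m$ of $Q$ in a box, more than $2k$ apart and more than $k$ from the boundary. Let $b_0$ be uniform on their union. Take $p=q=k$ and $\gamma=1-1/(100k)$. There are two actions, both with $u(a)=0$. The action at time $t$ assigns a value to variable $t+1$. If the robot is within distance $k$ of $Q_j$ and this value satisfies clause $j$, it earns $1$ and the episode ends. Otherwise it earns $0$ and takes a random step. The episode ends after $k$ actions in any case. The size $N$ is polynomial in $k$.

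If the formula is satisfiable, playing a satisfying assignment earns at least $\gamma^k\ge0.99$, whatever the maps are.

For the other case, let $\mu_j$ be the law of the first $k-1$ readings along an unstopped walk started uniformly in $Q_j$. Let $\mu_0$ be the uniform law. A deterministic policy turns a sequence of readings into an assignment. From $Q_j$, it earns at most the $\mu_j$-probability that this assignment satisfies clause $j$. Under the common law $\mu_0$, these probabilities average to at most $0.88$. Hence

$$V^*(b_0)\le0.88+\frac1m\sum_j\mathrm{TV}(\mu_j,\mu_0), \qquad (14)$$

where $\mathrm{TV}$ is total variation distance.

For each fixed sequence of readings, the density $\mu_j/\mu_0$ has the law of the average in (13), with $L=k-1$. So $\mathbb E\,\mathrm{TV}(\mu_j,\mu_0)\le10^{-3}$. By Markov's inequality, $V^*(b_0)\le0.90$ with probability at least $0.95$. Drawing the maps and estimating $V^*(b_0)$ to within $1/25$ thus distinguishes the two cases with probability at least $0.7$. ∎

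**Corollary 1** *Three-dimensional lattice POMDPs are hard for every binary sensor $\nu$, including the noiseless one.*

**Proof:** For a binary sensor, $w\le2$, so $\mathbb Ew^2\le2$. Therefore $\mathbb EW_L^2$ is at most the mean of $2^I$, where $I$ counts the meetings at positive times of two independent walks from the origin. Their difference is distributed as a simple random walk at even times. So $I$ is geometric, with ratio equal to the return probability in $\mathbb Z^3$, which is $0.3405\ldots<1/2$ [Watson, 1939]. The martingale is thus bounded in mean square, and $\mathbb EW_\infty=1$. Apply Theorem 3(b). ∎

### 5.2 Necessity of logarithmically many maps

In our model, the order of the requirement $q\ge C\log N$ cannot be reduced.

**Theorem 4** *POMDPs with $d=1$, no motion, two actions and a noiseless binary sensor on uniform labels are hard, even when $q\ge\frac13\log_2N$.*

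**Proof:** Modify the reduction above. Take $q=\lceil\log_2(2km)\rceil$ maps in rotation, and let $p\in[k,2k]$ be a multiple of $q$. Let each $Q_j$ consist of $4^q$ cells, with no other cells and no motion. Then $N=pm4^q\le8^q$.

The readings repeat the $q$ labels of the starting cell. So $\mu_j$ is the empirical law of $4^q$ independent uniform $q$-bit strings. Let $\mu_0$ be the uniform law on such strings. By Cauchy–Schwarz, $\mathbb E\,\mathrm{TV}(\mu_j,\mu_0)\le\frac12\sqrt{2^q/4^q}$, which is below $10^{-3}$ for large formulas. The argument from (14) applies unchanged. ∎

## 6 Related work

Pineau *et al.* [2003] bound the error of PBVI by the spacing of its belief set, and Smith and Simmons [2005] weight that spacing by discounted reachability. Hsu *et al.* [2007] obtain running times polynomial in a covering number of the reachable beliefs. Theorem 1 is an argument of this type. The additional contribution here is to derive a small cover, adequate on average under every policy, from physical assumptions.

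Several structural conditions are known to help. Burago *et al.* [1996] assume that each observation leaves only a bounded number of possible states. Golowich *et al.* [2022] plan in quasipolynomial time in observable POMDPs, and ask which natural assumptions suffice when there are fewer observations than states. Dobson *et al.* [2026] extend the quasipolynomial guarantee to sensors from which the state can be decoded with constant probability. All three conditions force $|O|=\Omega(|S|)$. Theorem 2 gives polynomial time with as few as two observations, at the price of geometric assumptions and random maps.

Finite-window methods rely on filter stability [Kara and Yüksel, 2022], and the planner of Even-Dar *et al.* [2005] is exponential in the rank of the model. Volume contraction draws on both ideas: the update over a window need only be close to a matrix of constant rank. Second exterior powers, which correspond to $K=2$, were used to study filter stability by Atar and Zeitouni [1997].

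The link between tracking and directed polymers is known. It is studied by Kim and Lamacraft [2024], and in two and three dimensions by McCulloch and Nahum [2026]. Related tests for a hidden path appear in Arias-Castro *et al.* [2008] and Chatterjee and Zeitouni [2017]. These works concern inference without control. For the simple random walk, exponential decay of the partition function is due to Comets and Vargas [2006] in one dimension and Lacoin [2010] in two. The change of measure in (8) and the second moment calculation in Corollary 1 are standard in that literature.

Lemma 2 is the step that turns such estimates into a planning guarantee. It combines the classical relation between determinants and disjoint paths [Karlin and McGregor, 1959] with a decoupling argument in the spirit of van den Berg and Kesten [1985].

## 7 Conclusion

This paper confirms, in a semi-random navigation model, the thesis that a high-dimensional belief space need not make planning hard. With fixed local parameters and logarithmically many random maps, polynomially many belief points suffice on a line, and in the plane given an unbiased odometer. In three dimensions they need not lead to efficient planning, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For lattice motion with a symmetric positive sensor, the computational transition coincides with the polymer's disorder transition.

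Several questions remain. The degree of our polynomial grows exponentially in $1/\theta^2$, and we do not know its correct order. Our belief set comes from singular subspaces, and we have not shown that the stochastic expansion rule of PBVI finds an equally good one. Finally, we do not know whether (G2) can be dropped in the plane. This matters for pursuit problems such as Tag, where the hidden position belongs to an opponent whose motion the robot cannot measure.

## References

[Arias-Castro *et al.*, 2008] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 36, 2008.

[Atar and Zeitouni, 1997] R. Atar and O. Zeitouni. Lyapunov exponents for finite state nonlinear filtering. *SIAM Journal on Control and Optimization*, 35, 1997.

[Bolthausen, 1989] E. Bolthausen. A note on the diffusion of directed polymers in a random environment. *Communications in Mathematical Physics*, 123, 1989.

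[Burago *et al.*, 1996] D. Burago, M. de Rougemont, and A. Slissenko. On the complexity of partially observed Markov decision processes. *Theoretical Computer Science*, 157, 1996.

[Chatterjee and Zeitouni, 2017] S. Chatterjee and O. Zeitouni. Thresholds for detecting an anomalous path from noisy environments. arXiv:1704.05991, 2017.

[Comets and Vargas, 2006] F. Comets and V. Vargas. Majorizing multiplicative cascades for directed polymers in random media. *ALEA*, 2, 2006.

[Dobson *et al.*, 2026] O. Dobson, V. Jog, and C. H. M. Shiu. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778, 2026.

[Even-Dar *et al.*, 2005] E. Even-Dar, S. M. Kakade, and Y. Mansour. Planning in POMDPs using multiplicity automata. In *UAI*, 2005.

[Golowich *et al.*, 2022] N. Golowich, A. Moitra, and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

[Håstad, 2001] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48, 2001.

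[Hsu *et al.*, 2007] D. Hsu, W. S. Lee, and N. Rong. What makes some POMDP problems easy to approximate? In *NIPS*, 2007.

[Junk and Lacoin, 2024] S. Junk and H. Lacoin. Strong disorder and very strong disorder are equivalent for directed polymers. arXiv:2402.02562, 2024.

[Kara and Yüksel, 2022] A. D. Kara and S. Yüksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *Journal of Machine Learning Research*, 23, 2022.

[Karlin and McGregor, 1959] S. Karlin and J. McGregor. Coincidence probabilities. *Pacific Journal of Mathematics*, 9, 1959.

[Kim and Lamacraft, 2024] S. W. P. Kim and A. Lamacraft. The planted directed polymer: inferring a random walk from noisy images. arXiv:2404.07263, 2024.

[Lacoin, 2010] H. Lacoin. New bounds for the free energy of directed polymers in dimension 1+1 and 1+2. *Communications in Mathematical Physics*, 294:471–503, 2010.

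[McCulloch and Nahum, 2026] E. McCulloch and A. Nahum. Bayesian tracking of a diffusing target in two and three dimensions. arXiv:2609.00144, 2026.

[Papadimitriou and Tsitsiklis, 1987] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12, 1987.

[Pineau *et al.*, 2003] J. Pineau, G. Gordon, and S. Thrun. Point-based value iteration: An anytime algorithm for POMDPs. In *IJCAI*, 2003.

[Smith and Simmons, 2005] T. Smith and R. Simmons. Point-based POMDP algorithms: Improved analysis and implementation. In *UAI*, 2005.

[Spielman and Teng, 2004] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51, 2004.

[van den Berg and Kesten, 1985] J. van den Berg and H. Kesten. Inequalities with applications to percolation and reliability. *Journal of Applied Probability*, 22, 1985.

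[Watson, 1939] G. N. Watson. Three triple integrals. *Quarterly Journal of Mathematics*, 10, 1939.
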